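\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\CR}{\mathcal C}
\newcommand{\ER}{\mathcal E}
\newcommand{\FR}{\mathcal F}
\newcommand{\HR}{\mathcal H}
\newcommand{\KR}{\mathcal K}
\newcommand{\NR}{\mathcal N}
\newcommand{\VR}{\mathcal V}
\newcommand{\ZR}{\mathcal Z}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Remarks}[Theorem]{Remarks}

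\begin{document}

\title{A folk theorem for two player games where the players observe imperfectly correlated Brownian motions.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two-player non-zero-sum games in continuous time, with a finite horizon, finitely many publicly observed actions, and private flows of information which do not depend on the actions. We assume that a part of this information, independent of the rest, consists of one Brownian motion for each player, with correlation $0<|\rho|<1$. We prove that the approximate Nash equilibrium payoffs have a limit set as the duration of the stages vanishes. It consists of the limit payoffs of mechanisms which are, up to a vanishing error, incentive compatible and individually rational. Thus the players obtain by themselves whatever they could obtain from a confidential mediator whom each of them may dismiss. An example shows that this fails for $\rho=0$, where the limit set can be discontinuous.
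\end{abstract}

\noindent{\bf A.M.S. classification :} 91A05, 91A23, 91A27, 91A28, 49N70

\section{Introduction.}

We are interested in a game between two players which takes place in continuous time, up to a horizon $T>0$. Player $i\in\{1,2\}$ maximizes a payoff such as
\[ \E\left[\int_0^T f_i(s,X_s,u_s,v_s)\,ds\right]. \]
The controls $(u_s)$ and $(v_s)$ take finitely many values and are seen by both players. No relation between $f_1$ and $f_2$ is assumed, and the drift of the state $X$ may be controlled. Each player also has a private flow of information, on which the controls have no influence. In the basic example, $X$ is a Brownian motion observed by player 1, while player 2 observes $\rho X+\sqrt{1-\rho^2}\,W$ for an independent Brownian motion $W$. When $\rho=0$ and $f_1+f_2=0$, this is the game of Gensbittel and Rainer \cite{GR}. Like them, we approach the continuous game by games played along finer and finer partitions of $[0,T]$. We ask which pairs of payoffs are obtained in approximate equilibrium in the limit.

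Our first result is a necessary condition, valid for arbitrary flows of information. Imagine a mediator who collects confidential reports and recommends actions. Let $\ER$ be the set of limits of the payoffs $(e_1,e_2)$ of those mechanisms which satisfy, up to a vanishing error,
\begin{equation}\label{intro}
 w_i(\delta)\le e_i\quad\mbox{for each player $i$ and each way $\delta$ of lying and of walking out.}
\end{equation}
Here $w_i(\delta)$ is the total payoff of player $i$ when his walking out is followed by a zero-sum game with asymmetric information. Condition \eqref{intro} thus combines incentive compatibility and individual rationality. We show that $\ER$ is not empty and contains all limit equilibrium payoffs (Theorem \ref{necessary}).

The main result is the converse (Theorem \ref{main}). Suppose that the players observe two Brownian motions with correlation $0<|\rho|<1$, together with arbitrary further information independent of these. Then \emph{every point of $\ER$ is approached by approximate Nash equilibria along every sequence of partitions with vanishing mesh}, although the game contains no mediator. In particular the limit set of equilibrium payoffs exists, and it is non-empty, convex and compact. The reason is that a short interval of time contains as many public bits, and as many independent pairs of correlated Gaussian variables, as one wishes. These two resources are enough to replace the mediator, even when one player cheats.

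The information structure of \cite{GR} turns out to be singular. We give a game in which the conclusion fails for $\rho=0$. In that game an arbitrarily weak observation of the Brownian motion by player 2 changes the limit set by an amount bounded away from zero (Proposition \ref{example}).\\

Under complete information, the Nash payoffs of stochastic differential games are characterized by feasibility and individual rationality: see Buckdahn--Cardaliaguet--Rainer \cite{BCR}, and Averboukh \cite{Av} for equilibria with a public signal. Under private information, the continuous time theory which grew out of Aumann--Maschler \cite{AM} and Cardaliaguet \cite{Ca} has mainly dealt with zero-sum games. Evolving information is treated in \cite{CRRV,Ge} for Markov chains and in \cite{GR} for a Brownian motion. In the non-zero-sum case, the reference result is due to Hart \cite{Ha}. It concerns infinitely repeated games where one player knows a fixed state in a finite set, and it describes the equilibrium payoffs by bimartingales (see also \cite{AH}). We know of no published counterpart for information which evolves, is held by both sides and is correlated.

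With a mediator, equilibria have a simpler description, by the revelation principle (Forges \cite{Fo86}, Myerson \cite{My86}). But two players cannot in general replace a mediator by plain conversation. Forges \cite{Fo85} and Vida--Forges \cite{VF} showed, for fixed types, that signals from a correlation device designed for the purpose can make up the difference. Dodis--Halevi--Rabin \cite{DHR} obtain correlated equilibria from computational assumptions. In our game nobody designs the signals, and the players have unlimited computing power.

That noise allows secure computation between two parties is an idea from cryptography, due to Cr\'epeau--Kilian \cite{CK} and Kilian \cite{Ki}, and the plan of our proof owes much to it. We give a direct construction for Gaussian signals (Lemma \ref{sampling}). It rests on the fact that every positive matrix is a submatrix of the kernel $e^{x\cdot y}$. We then use three known devices, whose proofs we include: authenticated tables as in \cite{IKMOP,VF}, the decoys of Gordon--Katz \cite{GK}, and the control with a guide of Krasovskii--Subbotin \cite{KS}.

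Some questions are left open. Our equilibria are approximate and ex ante; we prove neither a form of perfection nor a rate of convergence. The mediators which we replace can be dismissed by either player. We remove this restriction only for running payoffs with state independent punishments (Corollary \ref{uniform}).\\

Section \ref{model} presents the model. Section \ref{alternative} defines $\ER$ and proves the necessary condition. The characterization is proved in Section \ref{charac}, and Section \ref{one} contains the example.

\section{Model: notation and assumptions.}\label{model}

\subsection{Information and payoffs}

Let $(\Omega,\FR,\P)$ be a complete probability space. The information of player $i$ is a complete right-continuous filtration $(\FR^i_t)_{t\in[0,T]}$. The action sets $U$ and $V$ are finite, and each has at least two elements.

A pair of controls is represented by its occupation path
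\[ \nu_t(u,v)=\int_0^t\ind_{\{u_s=u,\,v_s=v\}}\,ds,\qquad (u,v)\in U\times V. \]
It belongs to the set $\KR$ of Lipschitz paths in $\R^{U\times V}$ which start from $0$ and whose derivative is almost everywhere a probability vector. This set is compact for $\|\nu\|=\sup_t|\nu_t|$, where $|\cdot|$ is the Euclidean norm. Player $i$ maximizes $\E[J_i(\nu)]$, where $J_i:\Omega\times\KR\to\R$. The first assumption below is always in force.

\medskip\noindent
{\bf (A1)} $J_i$ is measurable in $\omega$ and continuous in $\nu$, and $\bar J:=\max_i\sup_\nu|J_i(\nu)|$ is integrable.

\medskip\noindent
{\bf (A2)} There is a two-dimensional Brownian motion $(B^1,B^2)$ starting from $0$, whose components are standard and have correlation $\rho$ with $0<|\rho|<1$. There are a $\sigma$-field $\ZR$ independent of it and two filtrations $\ZR^i_t\subset\ZR$ such that, up to null sets,
\[ \FR=\ZR\vee\sigma(B^1,B^2),\qquad \FR^i_t=\ZR^i_t\vee\sigma(B^i_s,\ s\le t). \]

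\begin{Remarks}\
\begin{enumerate}
\item (A1) holds for running payoffs $\int_0^Tf_i(s,\omega,u_s,v_s)ds$ with $f_i$ integrable. By Gronwall's lemma it also holds for bounded continuous running and terminal payoffs of a state $X_t=X^0_t+\int_0^tb(s,X_s,u_s,v_s)ds$. Here $X^0$ is any continuous process, and $b$ is bounded, measurable and Lipschitz in $x$. The payoffs may depend on $(B^1,B^2)$. No Isaacs condition is needed.
\item Suppose that player $i$ observes $\Pi_iB$, where $B$ is a $d$-dimensional Brownian motion and $\Pi_1,\Pi_2$ are orthogonal projections which do not commute. Then (A2) holds. Indeed there is an invariant plane on which they project onto two distinct, non-orthogonal lines, and the component of $B$ orthogonal to this plane generates $\ZR$.
\item It is enough that the true probability be equivalent to one satisfying (A2), because the density can be put into $J_i$. By Girsanov's theorem, this covers observations $dY^i_t=h_i(t,X_t)dt+dW^i_t$ of an uncontrolled process $X$, with $h_i$ bounded and $(W^1,W^2)$ a Brownian motion independent of $X$ with correlation $\rho$.
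\end{enumerate}
\end{Remarks}

\begin{Lemma}\label{modulus}
There is a nondecreasing function $\varpi$ with $\varpi(0+)=0$ such that, on any extension of $\Omega$ and for random $\nu,\nu'\in\KR$,
\[ \E\|\nu-\nu'\|\le r\quad\Longrightarrow\quad \E|J_i(\nu)-J_i(\nu')|\le\varpi(r). \]
\end{Lemma}

\begin{proof}
Set $O(r)=\max_i\sup_{\|\nu-\nu'\|\le r}|J_i(\nu)-J_i(\nu')|$. Since $\P(\|\nu-\nu'\|>\sqrt r)\le\sqrt r$, we can take
$\varpi(r)=\E[O(\sqrt r)]+2r^{1/4}+2\E[\bar J\ind_{\{\bar J>r^{-1/4}\}}]$. This tends to $0$ by dominated convergence.
\end{proof}

\subsection{The discrete time games}

Let $\pi=\{0=t_0<\dots<t_N=T\}$ be a partition, with mesh $|\pi|$. In the game $\Gamma_\pi$, at each date $t_q$ with $q<N$, the players choose simultaneously $u_q\in U$ and $v_q\in V$. These actions are made public and are held until $t_{q+1}$. A behaviour strategy of player $i$ assigns to each $q$ and each list of past actions an $\FR^i_{t_q}$-measurable lottery. Unlike in \cite{GR}, the players keep watching their signals between the dates.

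A pair of strategies is an $\eps$-equilibrium if no player can raise his expected payoff by more than $\eps$. Pairs of payoffs are compared in the maximum norm.

\begin{Definition}
A point $e\in\R^2$ belongs to $\NR^-$ if, for every $\eps>0$ and \emph{every} sufficiently fine $\pi$, the game $\Gamma_\pi$ has an $\eps$-equilibrium whose payoff is within $\eps$ of $e$. It belongs to $\NR^+$ if, for every $\eps>0$, this holds for \emph{some} $\pi$ with $|\pi|\le\eps$.
\end{Definition}

We shall use the sequence form. In all the games below, the moves form a history $h$ in a finite set. The \emph{plan} of a strategy of player $i$ is the family $x^i_h(\omega)$ of the products of the probabilities given to his own moves along $h$. Plans are characterized by positivity, measurability and linear equations. They form a convex, weak$^*$ compact subset of a finite product of spaces $L^\infty$. A strategy which tosses private coins and remembers them also has a plan, and so is equivalent to a behaviour strategy. Expected payoffs take the form
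\begin{equation}\label{bilinear}
\E\Big[\sum_h C_h\,x^1_h\,x^2_h\Big],\qquad C_h\in L^1 .
\end{equation}

\subsection{Mediators}

A \emph{mediator} for $\Gamma_\pi$ draws a secret seed $\zeta$ in a finite set, independently of $\omega$. At each date, before the actions are chosen, the following takes place.
\begin{itemize}
\item Each player sends him either a confidential message from a finite set, or a \emph{veto}.
\item If there is no veto, each player receives a confidential answer in a finite set. It is a function of $\zeta$ and of all the messages sent so far.
\item If there is a veto, the players only learn that the mediator is dismissed, and the game goes on without him.
\end{itemize}
We define $\CR$ like $\NR^+$, except that $\Gamma_\pi$ may be extended by a mediator, who may depend on $\eps$.

\begin{Remark}\label{advice}
A mediator may ignore the messages and merely advise each player at date $0$ to use one of finitely many strategies. Let a player who is faced with a veto at date $0$ draw his own advice from its marginal law, and let him ignore later vetoes. Then a veto is no better than disregarding the advice. So a finitely supported correlated $\eps$-equilibrium of $\Gamma_\pi$ is an $\eps$-equilibrium with a mediator.
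\end{Remark}

\section{An alternative formulation in terms of mechanisms}\label{alternative}

A \emph{direct mechanism} $D$ consists of a partition $\pi$, of finitely valued $\FR^i_{t_q}$-measurable random variables $R^i_q$, and of a mediator of the following kind. The messages of player $i$ at date $t_q$, called \emph{reports}, are the possible values of $R^i_q$. His answer $m^i_q$ is made of a recommended pair $(u_q,v_q)$, the same for both players, and of a private part. We denote by $e(D)$ the pair of expected payoffs when the players report $R^i_q$ and follow the recommendations.

A \emph{deviation} $\delta$ of player $i$ chooses at each date a report or the veto, possibly at random, from $\FR^i_{t_q}$ and his past reports and answers. Let $t_\theta$ be the date of the veto, with $\theta=N$ if there is none. To $\delta$ we attach a zero-sum game with payoff $J_i$.
\begin{itemize}
\item Before $t_\theta$, player $i$ uses $\delta$, his opponent is truthful, and the recommended pairs are played.
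\item From $t_\theta$ on, both play freely along $\pi$. They remember what they have seen and keep observing their filtrations.
\end{itemize}
A strategy of the opponent in the second phase is called a \emph{threat}. Let $w_i(D,\delta)$ be the supremum, over the second phase strategies of player $i$, of the infimum over the threats of $\E[J_i]$. If the opponent has no private information, the second phase is a game of the type studied in \cite{GR}.

\begin{Definition}
The mechanism $D$ is \emph{$\eps$-enforceable} if $|\pi|\le\eps$ and
\begin{equation}\label{enforce}
w_i(D,\delta)\le e_i(D)+\eps\quad\mbox{for $i=1,2$ and all deviations $\delta$ of player $i$.}
\end{equation}
A point $e$ belongs to $\ER$ if, for every $\eps>0$, it is within $\eps$ of $e(D)$ for some $\eps$-enforceable $D$.
\end{Definition}

\begin{Lemma}\label{threat}
If $D$ is $\eps$-enforceable, the opponent of player $i$ has one threat against which all deviations and second phase strategies of player $i$ yield at most $e_i(D)+\eps$.
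\end{Lemma}

\begin{proof}
Regard a deviation together with a second phase strategy as a single strategy. The payoff has the form \eqref{bilinear}, which is affine and weak$^*$ continuous in each plan. The two sets of plans are convex and compact. By Sion's theorem \cite{Si}, the sup-inf is equal to the min-sup.
\end{proof}

Once the partition, the variables $R^i_q$, the answer sets and the threats are fixed, the conclusion of the lemma is a family of linear inequalities on the law of the answers given the reports. Here is the result of this section.

\begin{Theorem}\label{necessary}
Under (A1), we have $\NR^-\subset\NR^+\subset\CR\subset\ER$, and $\CR$ is not empty.
\end{Theorem}

The first inclusion is obvious, and the second follows from Remark \ref{advice}.

\subsection{The revelation principle}\label{revelation}

We prove that $\CR\subset\ER$. Take an $\eps$-equilibrium of $\Gamma_\pi$ with a mediator, where $|\pi|\le\eps$. Each strategy is a finite list of random lotteries. By rounding them off, we get a $2\eps$-equilibrium $(\sigma^1,\sigma^2)$ whose lotteries take finitely many values and whose payoff has moved by at most $\eps$. Let $R^i_q$ be the list of all the lotteries which $\sigma^i$ may use at date $t_q$.

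The mechanism $D$ runs the mediated game internally, with the reported lotteries. It recommends the resulting pair of actions, and it tells each player what he would have sent and received. Then $e(D)$ is the payoff of $(\sigma^1,\sigma^2)$.

As a threat of player 2, take the continuation of $\sigma^2$ in the internal game. In this continuation he acts as if player 1 had vetoed at $t_\theta$, unless the internal mediator was already dismissed. Player 1 can reproduce against $\sigma^2$, in the mediated game, any deviation and second phase strategy. He uses the lotteries that he would have reported, vetoes at $t_\theta$ if the mediator is still there, and then plays his second phase strategy. Hence $w_1(D,\delta)\le e_1(D)+2\eps$. The same holds for player 2, so $D$ is $2\eps$-enforceable. \qed

\subsection{Existence}

We prove that $\CR\ne\emptyset$. Expected payoffs are bounded. By Remark \ref{advice}, it is therefore enough to find in each $\Gamma_\pi$ finitely supported correlated equilibria with arbitrarily small error. We follow the method of \cite{DDFG,PR}.

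By truncation we may assume that the $J_i$ are bounded. The plans of a player form a bounded closed convex set in a Hilbert space, on which his payoff is linear with bounded gradient. Online gradient ascent \cite{Zi} then gives, for each $\eps>0$, an integer $M$ and a deterministic rule with the following property. Facing any $M$ successive plans of the opponent, and knowing each time only the earlier ones, the rule earns on average at least as much as the best fixed plan, minus $\eps$.

Consider $M^K$ rounds. For $0\le l\le K$, cut them into $M^l$ consecutive equal \emph{blocks of level $l$}. Each player has one plan for each block of each level $l\ge1$. His \emph{mean plan} in a round is the average of his $K$ current plans. Inside a block of level $l-1$, his $M$ plans of level $l$ are given by the rule, applied to the averages of the opponent's mean plans over the $M$ sub-blocks. This defines all plans by induction on the rounds.

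The mediator draws a uniform round and, for each player, an independent uniform level in $\{1,\dots,K\}$. He tells each player his level and the block of that level which contains the round. Let $S_l$ be the average, over the blocks of level $l$, of the best reply payoff against the block average of the opponent's mean plans. A player who has drawn level $l$ earns at least $S_{l-1}-\eps$ by using the corresponding plan, and at most $S_l$ by deviating. His expected gain from deviating is thus at most $\eps+(S_K-S_0)/K$, which is at most $2\eps$ for large $K$. \qed

\section{Characterization of the equilibrium payoffs}\label{charac}

\begin{Theorem}\label{main}
Under (A1) and (A2),
\[ \NR^-=\NR^+=\CR=\ER, \]
and this set is non-empty, convex and compact.
\end{Theorem}

The proof uses two constructions in which payoffs play no role. A \emph{conversation} is a fixed finite sequence of steps, at each of which the two players simultaneously announce one bit. Player $i$ privately knows a sample $\xi^i$. Together, $(\xi^1,\xi^2)$ consists of finitely many independent centered Gaussian pairs with unit variances and correlation $\rho$, where $0<|\rho|<1$. We are free to choose their number.

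A $\sigma$-field $\HR$ stands for everything else. It is independent of $(\xi^1,\xi^2)$ and of the coins of any player who follows the rules. A \emph{cheater} may choose each bit as any function of his sample, of the earlier bits and of $\HR$, which includes his own coins. Distances between laws are in total variation.

\subsection{Drawing a correlated pair}

\begin{Lemma}\label{sampling}
Let $\mu$ be a probability on a finite set $A^1\times A^2$ whose marginals have full support, and let $\alpha>0$. There is a conversation which ends publicly in success or failure, and which defines a label $a^i\in A^i$ as a function of $\xi^i$ and of the bits, with the following properties.
\begin{enumerate}
\item If both players follow the rules, then on an extension of the space there is a pair $\hat a$ of law $\mu$, independent of $\HR$, such that $\P(\mbox{success},\ (a^1,a^2)=\hat a)\ge1-\alpha$.
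\item Suppose that player 2 follows the rules and player 1 cheats. Let $\VR$ be generated by $\HR$, $\xi^1$ and the bits. On an extension there is $\hat a^2$, with conditional law $\mu(\cdot\,|\,a^1)$ given $\VR$, such that $\P(\mbox{success},\ a^2\ne\hat a^2)\le\alpha$. The same holds with the roles exchanged.
\end{enumerate}
\end{Lemma}

\begin{proof}
Mixing $\mu$ with a small multiple of the product of its marginals changes it, and all its conditional laws, arbitrarily little. So we may assume that $\mu>0$.

\smallskip\noindent
1) \emph{The matrix $\mu$ inside the Gaussian kernel.} Let $n=|A^1|+|A^2|$. We arrange the sample into $M$ independent pairs $(\xi^1_j,\xi^2_j)\in\R^n\times\R^n$. The law of each pair is proportional to
\[ e^{\kappa x\cdot y}\gamma(dx)\gamma(dy),\qquad \kappa=\frac\rho{1-\rho^2}, \]
where $\gamma$ is the centered Gaussian law with covariance $(1-\rho^2)I$. In $\R^{A^1}\times\R^{A^2}$, with the basis vectors denoted by $\mathbf e_a$ and $\mathbf e_{a'}$, set
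\[ x_a=(\mathbf e_a,0),\qquad y_{a'}=\big(\kappa^{-1}\log\mu(\cdot,a'),\ \mathbf e_{a'}\big). \]
Then $e^{\kappa x_a\cdot y_{a'}}=\mu(a,a')$. Choose disjoint balls $K^1_a$ centered at the $x_a$ and disjoint balls $K^2_{a'}$ centered at the $y_{a'}$, all of the same $\gamma$-measure. Let $K^1$ and $K^2$ be the two unions. The \emph{label} of a point of $K^i$ is the index of its ball, and the other points get a fixed label. If the balls are small enough, then:
\begin{itemize}
\item[(a)] given $\xi^1_j\in K^1$ and $\xi^2_j\in K^2$, the law of the two labels is within $\alpha/2$ of $\mu$;
\item[(b)] for every $x\in K^1_a$, given $\xi^1_j=x$ and $\xi^2_j\in K^2$, the law of the label of $\xi^2_j$ is within $\alpha/2$ of $\mu(\cdot\,|\,a)$, and symmetrically.
\end{itemize}
Set $p_0=\P(\xi^1_j\in K^1,\xi^2_j\in K^2)>0$ and $\beta=\alpha p_0/20$.

The map $\phi\mapsto\E[\phi(\xi^2_j)|\xi^1_j=\cdot\,]$ multiplies the Hermite polynomials of degree $k$ by $\rho^k\neq0$. Its range therefore contains all polynomials, and these are dense in $L^1$ of the Gaussian law. So there is a polynomial $\phi$ such that
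\begin{equation}\label{hermite}
\E\Big|\E[\phi(\xi^2_j)|\xi^1_j]-\ind_{\{\xi^1_j\notin K^1\}}\Big|\le\beta^2 .
\end{equation}

\noindent
2) \emph{The rules.}
\begin{itemize}
\item At step $j=1,\dots,M$, each player $i$ says whether $\xi^i_j\in K^i$. Let $I^i$ be the set of indices for which he says yes, and let $I=I^1\cap I^2$. If $|I|<p_0M/2$, the conversation fails.
\item Both players announce $\lceil\log_2M\rceil$ fair bits. Their sums modulo $2$ are the digits of an integer, whose residue modulo $|I|$ selects an index $j^*\in I$. If one player follows this rule, each index of $I$ has conditional probability at most $2/|I|$.
\item Player 2 approves if $\sum_{j\in I^1\setminus\{j^*\}}\phi(\xi^2_j)\le\beta M$, and player 1 performs the symmetric test. The conversation succeeds if both approve. The label $a^i$ is that of $\xi^i_{j^*}$ (a fixed one if no index was selected).
\end{itemize}

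\noindent
3) \emph{The test.} Let player 2 follow the rules. Let $n_0$ be the number of $j\in I^1$ such that $\xi^1_j\notin K^1$. The event $\{j\in I^1\}$ depends only on $\HR$, $\xi^1$ and $\xi^2_1,\dots,\xi^2_{j-1}$. Hence the variables
\[ \ind_{\{j\in I^1\}}\big(\phi(\xi^2_j)-\E[\phi(\xi^2_j)|\xi^1_j]\big) \]
are martingale increments, with variance at most $\|\phi\|_2^2:=\E[\phi(\xi^2_j)^2]$. Together with \eqref{hermite}, this gives for large $M$
\[ \E\Big[\Big|\sum_{j\in I^1}\phi(\xi^2_j)-n_0\Big|+\max_j|\phi(\xi^2_j)|\Big]\le\beta^2M+2\sqrt M\|\phi\|_2\le2\beta^2M. \]
So, outside an event of probability $2\beta$, the tested sum is within $\beta M$ of $n_0$. In that case a truthful player 1 is approved, and approval implies $n_0\le2\beta M$. Since $n_0$ and $I$ are determined before $j^*$ is drawn,
\begin{equation}\label{caught}
\P(\mbox{success},\ \xi^1_{j^*}\notin K^1)\le2\beta+\frac{8\beta}{p_0}\le\frac\alpha2 .
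\end{equation}

\noindent
4) \emph{Conclusion.} The bits of player 2 depend on $\xi^2_{j^*}$ only through the fact that it lies in $K^2$, because this index is left out of the test. So, on success, the conditional law of $\xi^2_{j^*}$ given $\VR$ is the one considered in (b), with $x=\xi^1_{j^*}$. Assertion 2 follows from (b), \eqref{caught} and a maximal coupling.

If both players follow the rules, the probability of failure is at most $4\beta+\P(|I|<p_0M/2)$, which is at most $\alpha/2$ for large $M$. On success the selected pair has the conditional law considered in (a). This gives assertion 1.
\end{proof}

\subsection{A conversation which replaces the mediator}

The next conversation consists of an \emph{opening} and of \emph{sessions} $q=0,\dots,N-1$. A player who follows the rules enters an $\HR$-measurable report at the start of each session and obtains an answer in it. At some point he may \emph{leave} for good, with or without an answer for the current session.

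We grant a cheater two more powers. After each session in which the other player has not left, he sees the pair of actions in that player's answer. He can also make that player leave between two sessions.

\begin{Proposition}\label{conversation}
For every direct mechanism $D$ with $N$ dates and every $\alpha>0$, there is such a conversation with the following properties.
\begin{enumerate}
\item If both players follow the rules, it can be coupled with a run of $D$ on the same reports so that, outside an event of probability $\alpha$, nobody leaves and the answers coincide.
\item If player 2 follows the rules, a cheating player 1 can \emph{simulate} the conversation within $D$. From private coins and his own answers, he produces a sample $\xi^1$ and the behaviour of player 2. He chooses the report or the veto of date $t_q$ no later than during the simulated session $q$. The real and the simulated experiments can be coupled, with the same $\HR$, so that outside an event of probability $\alpha$ they give the same $\xi^1$, the same bits, the same moment of leaving and the same list of answers for player 2. The same holds with the roles exchanged.
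\end{enumerate}
\end{Proposition}

\begin{proof}
1) \emph{Decoys.} Let $S$ be a finite set containing all answers, and let $\bot$ be a symbol meaning ``no answer''. Choose $\beta\in(0,1)$, then an integer $L$, such that
\begin{equation}\label{choiceL}
N\Big(\beta+\frac{|S|}{\beta L}\Big)\le\frac\alpha3 .
\end{equation}
We enlarge the seed $\zeta$ of $D$ into a seed $\bar\zeta$, by adding independent variables $\ell_q$ and $d^i_{q,\ell}$. The index $\ell_q$ is uniform on $\{1,\dots,L\}$. The decoy $d^i_{q,\ell}$ is $\bot$ with probability $1-\beta$, and is otherwise uniform on $S$. The answer $m^i_q$ is delivered in $L$ \emph{pieces}:
\[ b^i_{q,\ell}=d^i_{q,\ell}\ \mbox{ if }1\le\ell<\ell_q,\qquad b^i_{q,\ell}=m^i_q\ \mbox{ if }\ell_q\le\ell\le L. \]
We also set $b^i_{q,0}=\bot$. Each piece is a function $b^i_{q,\ell}(\bar\zeta,r)$ of the seed and of the list $r$ of the reports of both players up to date $t_q$.

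\smallskip\noindent
2) \emph{Tables.} Let $\F$ be a finite field with $|\F|\ge3/\alpha$, large enough to code the reports and $S\cup\{\bot\}$. An element which codes nothing is read as a fixed report, or as $\bot$. Let $\iota=(q,\ell,z)$ range over $q<N$, $1\le\ell\le L$ and $z\in(\F^2)^{q+1}$. Draw $\bar\zeta$ and independent uniform elements $\chi^i_q,\,p^i_\iota,\,k^i_\iota,\,\bar k^i_\iota$ of $\F$. Set
\[ c^i_\iota=b^i_{q,\ell}(\bar\zeta,z-\chi)+p^i_\iota,\qquad \bar c^i_\iota=k^i_\iota c^i_\iota+\bar k^i_\iota, \]
where $\chi$ is the list of the pairs $(\chi^1_{q'},\chi^2_{q'})$, $q'\le q$. Let $\mu$ be the joint law of
\[ a^1=(\chi^1,p^1,k^1,\bar k^1,c^2,\bar c^2),\qquad a^2=(\chi^2,p^2,k^2,\bar k^2,c^1,\bar c^1). \]
Since $p^2$ and $\bar k^2$ are uniform,
\begin{equation}\label{indep}
a^1\mbox{ is independent of }(\bar\zeta,\chi^2,k^2).
\end{equation}

\noindent
3) \emph{The rules.} The opening is the conversation of Lemma \ref{sampling} for $\mu$, with error $\alpha/3$. If it fails, the players leave.

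In session $q$, player $i$ first announces $z^i_q=r^i_q+\chi^i_q$, where $r^i_q$ is his report. Let $z$ be the list of these announcements so far. Then, for $\ell=1,\dots,L$ and $\iota=(q,\ell,z)$, player $i$ receives from his opponent a pair which should be $(c^i_\iota,\bar c^i_\iota)$. If the received pair $(c,\bar c)$ satisfies $\bar c=k^i_\iota c+\bar k^i_\iota$, he records the piece $c-p^i_\iota$. Otherwise he leaves. His answer is the last piece that he has recorded in the session. If there is none, or if it is $\bot$, he has no answer and leaves.

Since $b^i_{q,L}=m^i_q$, assertion 1 follows from Lemma \ref{sampling}.

\smallskip\noindent
4) \emph{What a cheater sees.} Elements of $\F$ are sent bit by bit. So we assume the worst, namely that player 1 hears each announcement of player 2 before making his own. Up to an event of probability $\alpha/3$, we may replace $a^2$ by $\hat a^2$. By \eqref{indep}, we may then regard it as built from variables $(\bar\zeta,\chi^2,k^2)$ which have their original law and are independent of $\VR$.

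Define the report of player 1 as $r^1_q=z^1_q-\chi^1_q$. The $z^2_q$ are independent and uniform, and they are independent of $(\VR,\bar\zeta,k^2)$. The other announcements of player 2 are functions of $a^1$, of $z$ and of the pieces $b^1_{q,\ell}(\bar\zeta,r)$. None of this involves $k^2$.

Consider the first time that player 1 sends a pair $(c,\bar c)\ne(c^2_\iota,\bar c^2_\iota)$. It is accepted only if $\bar c-\bar c^2_\iota=k^2_\iota(c-c^2_\iota)$, which has probability at most $1/|\F|\le\alpha/3$. Up to this second error, player 2 leaves at the first false pair. In session $q$, player 1 therefore only chooses a report and possibly an index $\ell^*$ at which to stop. In the latter case he has seen $b^1_{q,1},\dots,b^1_{q,\ell^*}$, and player 2 is left with $b^2_{q,\ell^*-1}$.

\smallskip\noindent
5) \emph{The simulation.} Player 1 runs the opening alone, with a private copy of $(\xi^1,\xi^2)$. If it fails, he vetoes at $t_0$. In session $q$ he draws $z^2_q$, $\ell_q$ and his own decoys. He feeds to his cheating strategy the announcements which correspond to $z^2_q$ and to the decoys of index $\ell<\ell_q$. If it stops at some $\ell^*<\ell_q$, he vetoes at $t_q$. Otherwise he reports $r^1_q$ to $D$ and uses the answer $m^1_q$ for the remaining pieces. If the cheating strategy then stops, or makes player 2 leave before the next session, he vetoes at $t_{q+1}$ (when $q+1<N$). The pair of actions to be shown after the session is contained in $m^1_q$.

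This reproduces the experiment of step 4, except in two cases. The first is that $\ell^*<\ell_q$ and $b^2_{q,\ell^*-1}\ne\bot$. It has probability at most $\beta$, because the decoys of player 2 are independent of $(\ell^*,\ell_q)$.

The second is that $\ell^*=\ell_q$. Condition on all the primitive random variables except $\ell_q$ and the decoys of player 1 in session $q$. This fixes $m^1_q$ and the stopping rule. Let $\ell^\circ$ be the index at which this rule stops when it is fed with decoys only. Then
\[ \P(\ell^*=\ell_q)=\frac1L\sum_{\ell=1}^L\P\big(\ell^\circ=\ell\,\big|\,d^1_{q,\ell}=m^1_q\big)\le\frac{|S|}{\beta L}\sum_{\ell=1}^L\P(\ell^\circ=\ell)\le\frac{|S|}{\beta L}. \]
By \eqref{choiceL}, the two cases have total probability at most $\alpha/3$ over the $N$ sessions. Assertion 2 follows.
\end{proof}

\subsection{Proof of the characterization}

\begin{Proposition}\label{sufficient}
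Under (A1) and (A2), $\ER\subset\NR^-$.
\end{Proposition}

\begin{proof}
Let $D$ be an $\eps$-enforceable mechanism, with partition $\pi=\{t_0<\dots<t_N\}$. Fix threats as in Lemma \ref{threat}, and set $\eta=\varpi(10\sqrt{T\eps})$. We shall show that, for every sufficiently fine $\pi'$, the game $\Gamma_{\pi'}$ has a $(10\eps+2\eta)$-equilibrium whose payoff is within $4\eps+\eta$ of $e(D)$. Letting $\eps\to0$ then gives the result.

For a list $h=(u_q,v_q)_{q<N}$, we denote by $\nu^h$ its occupation path along $\pi$.

\smallskip\noindent
1) \emph{Setting some noise aside.} Let $\lambda_0$ decrease to $0$. The $\sigma$-field generated by $\ZR$ and by the increments of $(B^1,B^2)$ after $\lambda_0$ increases to $\FR$. For $q\ge1$, the one generated by $\ZR^i_{t_q}$ and by the increments of $B^i$ on $[\lambda_0,t_q]$ increases to $\FR^i_{t_q}$. Moreover $\FR^i_0=\ZR^i_0$.

So we can approximate in $L^1$ the indicators of the values of $R^i_q$, the lotteries of the threats and the variables $J_i(\nu^h)$ by objects of the same kind which do not involve the increments on $[0,\lambda_0]$. We keep the same names for the new reports and threats, and we write $\tilde J_i(h)$ for the new payoffs. There are finitely many histories, so the error in \eqref{bilinear} is small uniformly in the plan of the deviating player. We can therefore arrange that:
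\begin{itemize}
\item $\E[\max_h|\tilde J_i(h)-J_i(\nu^h)|]\le\eps$;
\item truthful play gives an expectation of $\tilde J_i$ within $\eps$ of $e_i(D)$;
\item against the threat, no deviation and second phase strategy give an expectation of $\tilde J_i$ above $e_i(D)+2\eps$.
\end{itemize}

\noindent
2) \emph{A little foresight is harmless.} Allow the deviating player to use $\FR^i_{t_q+2\lambda}$ at date $t_q$. By backward induction, his best payoff is obtained from finitely many fixed integrable variables by finitely many sums, maxima and conditional expectations given the $\FR^i_{t_q+2\lambda}$. By right-continuity and the backward martingale theorem, it converges as $\lambda\to0$ to his best payoff without foresight. We fix $\lambda\in(0,\lambda_0]$ such that
\begin{equation}\label{foresight}
\mbox{this best payoff is at most }e_i(D)+3\eps,\qquad 2N\lambda<\min_q(t_{q+1}-t_q).
\end{equation}

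Next choose $\alpha>0$ such that $\E[\max_h|\tilde J_i(h)|\ind_A]\le\eps$ whenever $\P(A)\le\alpha$, on any extension of $\Omega$. Take the conversation of Proposition \ref{conversation} for $D$ and $\alpha$. As sample $\xi^i$, take the normalized increments of $B^i$ along a regular subdivision of $[0,\lambda]$. Let $\HR$ be generated by $\ZR$, the bridges of $(B^1,B^2)$ on the intervals of this subdivision, the increments after $\lambda$, and the coins of the cheater. It is independent of $(\xi^1,\xi^2)$. The reports, the lotteries of the threats and the $\tilde J_i(h)$ are $\HR$-measurable.

\smallskip\noindent
3) \emph{The strategies.} Let $\pi'$ be so fine that each interval $[t_q+\lambda,t_q+2\lambda]$ contains enough consecutive stages of $\pi'$ for session $q$, preceded by the opening if $q=0$. We call these stages \emph{window} $q$. We denote by $s_q$ the end of this window, and we set $s_N=T$. One action of each player codes the bit $1$, and his other actions code $0$. We describe the strategy of player 2; that of player 1 is symmetric.

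Before window $0$ he plays a fixed action. In window $q$ he follows the conversation, with the report $R^2_q$. From $s_q$ until the next window, or until $T$, he plays the recommended action $v_q$. During that time he leaves as soon as player 1 does not play $u_q$.

Let $\theta$ be the number of answers that he holds when he leaves, with $\theta=N$ if he never does. After leaving he plays a fixed action until $s_\theta$. Then, for $q=\theta,\dots,N-1$, he privately builds a \emph{fictitious} pair $(u_q,v_q)$, which serves as a guide. Let $\nu'$ be the occupation path of the real play, and define the matrix
\[ \Delta_q(u,v)=\nu'_{s_q}(u,v)-\nu'_{s_\theta}(u,v)-\sum_{p=\theta}^{q-1}(s_{p+1}-s_p)\ind_{\{(u_p,v_p)=(u,v)\}} . \]
By the minimax theorem there are mixed actions $\mathbf u_q$ and $\mathbf v_q$, which we choose as functions of $\Delta_q$, such that
\begin{equation}\label{saddle}
\max_u\Delta_q(u,\mathbf v_q)=\min_v\Delta_q(\mathbf u_q,v).
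\end{equation}
He draws $u_q$ from $\mathbf u_q$. Independently, he draws $v_q$ from his threat, applied to his $\theta$ answers, to a veto at $t_\theta$ and to the earlier fictitious pairs. In the real game he plays an independent draw from $\mathbf v_q$ at each stage of $[s_q,s_{q+1})$.

\smallskip\noindent
4) \emph{The real play stays close to the guide.} Let player 1 use any strategy in $\Gamma_{\pi'}$. Let $h$ be the list of the pairs recommended to player 2 for $q<\theta$, followed by the fictitious pairs. We claim that
\begin{equation}\label{close}
\E\|\nu'-\nu^h\|\le10\sqrt{T|\pi|}.
\end{equation}

Set $\Delta_q=0$ for $q\le\theta$. Each real action of player 2 is independent of the simultaneous action of player 1, and $u_q$ is independent of $v_q$. So \eqref{saddle} shows that the scalar product $\langle\Delta_q,\Delta_{q+1}-\Delta_q\rangle$ has nonpositive expectation, given $\omega$ and the past at time $s_q$. Moreover $|\Delta_{q+1}-\Delta_q|^2\le2(s_{q+1}-s_q)^2$ and $s_{q+1}-s_q\le2|\pi|$. Hence
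\[ |\Delta_q|^2+2\sum_{p\ge q}(s_{p+1}-s_p)^2 \]
is a nonnegative supermartingale with initial value at most $4T|\pi|$. The maximal inequality gives $\P(\max_q|\Delta_q|\ge r)\le4T|\pi|/r^2$, and so $\E[\max_q|\Delta_q|]\le4\sqrt{T|\pi|}$.

Let $\nu''$ be the path which follows the real play before $s_\theta$, and then the fictitious pair $(u_q,v_q)$ on each $[s_q,s_{q+1})$. We have $\|\nu'-\nu''\|\le\max_q|\Delta_q|+2\sqrt2|\pi|$. The controls behind $\nu''$ and $\nu^h$ agree outside the intervals $[t_q,t_q+2\lambda]$ and, if $\theta\ge1$, the interval $[t_{\theta-1},t_\theta]$. Thus $\|\nu''-\nu^h\|\le2\sqrt2|\pi|$. This proves \eqref{close}.

By Lemma \ref{modulus} and step 1, it follows that
\begin{equation}\label{payclose}
\big|\E[J_i(\nu')]-\E[\tilde J_i(h)]\big|\le\eps+\eta,\qquad i=1,2.
\end{equation}

\noindent
5) \emph{The equilibrium property.} Suppose that both players use the strategies of step 3. By assertion 1 of Proposition \ref{conversation} and the choice of $\alpha$, $\E[\tilde J_i(h)]$ is within $2\eps$ of its value under truthful play in $D$. By step 1 and \eqref{payclose}, the payoff of player $i$ is within $4\eps+\eta$ of $e_i(D)$.

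Now let player 1 use an arbitrary strategy $\sigma$. Its move at time $t$ is a function of the past actions, of $\xi^1$, of his coins, and of $\HR$-measurable data known to him at time $\max(t,\lambda)$. We turn $\sigma$ into a strategy in $D$ with foresight $2\lambda$. Player 1 privately runs a copy of $\Gamma_{\pi'}$, in which $\sigma$ is given the simulated sample in place of $\xi^1$.
\begin{itemize}
\item In the windows he uses the simulation of Proposition \ref{conversation}, which tells him what to report and when to veto. Between the windows he lets the copy of player 2 play $v_q$, which he reads in his own answer, or the fixed action once this copy has left.
\item After his veto he computes $\Delta_q$ at each date $t_q$, from the copy and from the pairs played along $\pi$. He plays $u_q$ drawn from $\mathbf u_q$ and observes $v_q$. In the copy, he lets $\sigma$ face independent draws from $\mathbf v_q$ on $[s_q,s_{q+1})$.
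\end{itemize}
His decisions at date $t_q$ need the copy only up to time $s_q\le t_q+2\lambda$, so \eqref{foresight} applies. By assertion 2 of Proposition \ref{conversation}, the two experiments can be coupled so as to agree up to time $s_\theta$, outside an event of probability $\alpha$. Afterwards they follow the same transitions. They therefore give the same list $h$ outside this event, with the same $\HR$. Hence $\E[\tilde J_1(h)]\le e_1(D)+5\eps$.

By \eqref{payclose}, $\sigma$ earns at most $e_1(D)+6\eps+\eta$. The argument for player 2 is the same.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Theorem \ref{necessary} and Proposition \ref{sufficient}, the four sets are equal and non-empty. They are closed by definition and bounded by (A1). Two points of $\NR^-$ are approached by $\eps$-equilibria of one and the same game $\Gamma_\pi$. A public lottery between these equilibria is a correlated $\eps$-equilibrium. By Remark \ref{advice}, the segment between the two points lies in $\CR$.
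\end{proof}

The description is simpler when punishments do not depend on the state. This is the case in games of trade or partnership where each player has an action which sets both payoff flows to zero.

\begin{Corollary}\label{uniform}
Assume (A2), and let $J_i=\int_0^Tf_i(s,\omega,u_s,v_s)ds$ with $f_i$ integrable. Suppose that, for each $i$, one fixed pair of actions is a saddle point of $f_i(s,\omega,\cdot,\cdot)$ for all $(s,\omega)$, player $i$ being the maximizer. Denote its value by $g_i(s,\omega)$. Then
\[ w_i(D,\delta)=\E\left[\int_0^{t_\theta}f_i(s,\omega,u_s,v_s)\,ds+\int_{t_\theta}^Tg_i(s,\omega)\,ds\right]. \]
The set $\ER$ is unchanged if the answers are reduced to the recommended pairs. The equality $\NR^-=\CR$ remains true if mediators without a veto are allowed in the definition of $\CR$.
\end{Corollary}

\begin{proof}
The formula holds because, after the veto, each player can use his component of the saddle point of $f_i$. Removing the private parts of the answers leaves $e(D)$ unchanged and reduces the set of deviations.

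For a mediator without a veto, build $D$ as in Section \ref{revelation}. In the mediated game, player $i$ can reproduce $\delta$ until $t_\theta$ and then play his saddle point action. This earns him at least $w_i(D,\delta)$. So $D$ is again $2\eps$-enforceable, and Proposition \ref{sufficient} applies.
\end{proof}

\section{The case where only one player observes the Brownian motion}\label{one}

Let $T=1$. Let $X$ be a Brownian motion with $X_0=\pm1$ equally likely, and let $W$ be an independent Brownian motion with a standard normal initial value. Player 1 observes $X$. Player 2 observes $Y=\rho X+\sqrt{1-\rho^2}\,W$, where $0\le\rho<1$. For $\rho>0$, (A2) holds with $B^1=X-X_0$ and $B^2=Y-Y_0$.

Player 1 has two actions, which do not affect the payoffs. The payoff flows $(f_1,f_2)$ are a variant of Myerson's example of noisy communication \cite{My91}:
\[
\begin{array}{c|ccc}
 & v=+ & v=0 & v=-\\ \hline
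X_0=+1 & (1,1) & (0,0) & (-3,-2)\\
X_0=-1 & (-3,-2) & (0,0) & (-3,1)
\end{array}
\]
We indicate the dependence on $\rho$ in parentheses, and we set $e^*=(1/8,1/8)$.

\begin{Proposition}\label{example}
In this game, $e^*\in\ER(0)\setminus\NR^+(0)$. Moreover, for $0<\rho<1$ there are points $e(\rho)\in\NR^-(\rho)$ which converge to $e^*$ as $\rho\to0$.
\end{Proposition}

\begin{proof}
1) Consider the following mediator. At date $0$, player 1 reports $X_0$. If the report is $+1$, it is passed on to player 2 with probability $1/4$. In all other cases player 2 hears nothing.

Let player 1 be truthful and play a constant action. Let player 2 play throughout a best action given $Y_0$ and what he has heard. After a veto at date $0$ he plays $-$, and he ignores later vetoes. For player 1, the action $+$ is a best one if $X_0=1$ and a worst one if $X_0=-1$, while $-$ is always a worst one. For player 2, a veto only destroys information. So this is an exact equilibrium for every partition, and its payoff $e(\rho)$ lies in $\CR(\rho)$.

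As $\rho\to0$, the belief of player 2 in $X_0=1$ after silence tends to $3/7$. At this belief his only best action is $0$. Hence $e(\rho)\to e(0)=e^*$. Theorems \ref{necessary} and \ref{main} give $e^*\in\ER(0)$, and $e(\rho)\in\NR^-(\rho)$ for $\rho>0$.

\smallskip\noindent
2) Let $\rho=0$, and suppose that there are $\eps_n$-equilibria, with $\eps_n\to0$, whose payoffs tend to $e^*$. The processes $X-X_0$ and $W$ now serve only as private coins. So an equilibrium is described by strategies $\sigma_+$ and $\sigma_-$ for the two types of player 1 and by a strategy $\tau$ for player 2, all depending only on the list $h_q$ of the actions before $t_q$. Let $\P_\pm$ be the law of the play under $(\sigma_\pm,\tau)$.

We have $f_2\ge f_1$ everywhere, and $f_2\ge f_1+1$ when $X_0=-1$ and $v\ne0$. So under $\P_-$ the expected time spent outside the action $0$ tends to zero. It follows that the payoff of type $+$ tends to $1/4$, and that by using $\sigma_-$ he would get $o(1)$.

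Let $\theta$ be the first $q$ such that $\P_+(h_q)<\frac14\P_-(h_q)$, or $N$ if there is none. Then $\E_+[1-t_\theta]\le\frac14\E_-[1-t_\theta]$. By playing $-$ from $t_\theta$ on, player 2 would earn after that date
\[ \tfrac12\E_-[1-t_\theta]-\E_+[1-t_\theta]\ge\tfrac14\E_-[1-t_\theta]. \]
In the equilibrium he earns after that date at most
\[ \tfrac12\E_+[1-t_\theta]+o(1)\le\tfrac18\E_-[1-t_\theta]+o(1). \]
Hence $\E_-[1-t_\theta]\to0$.

Let $\ell(h_q,u)\ge0$ be what type $+$ loses against $\tau$ by playing $u$ after $h_q$ and optimally afterwards, instead of optimally at once. For any strategy of this type, the gap between his best payoff and his actual payoff is the expectation of $\sum_q\ell(h_q,u_q)$. For $\sigma_+$ this gap is at most $2\eps_n$. For $\sigma_-$ we split the sum into three parts.
\begin{itemize}
\item The terms with $q+1<\theta$ contribute at most $8\eps_n$, since $\P_-(h_{q+1})\le4\P_+(h_{q+1})$ for them.
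\item The term with $q+1=\theta$ is at most $4(1-t_\theta)$, since $u_q$ does not affect the current payoff and $f_1$ takes its values in $[-3,1]$.
\item The terms with $q\ge\theta$ add up, in conditional expectation, to the gap on $[t_\theta,1]$. This is at most $4(1-t_\theta)$.
\end{itemize}
So the gap of $\sigma_-$ tends to $0$. But we have seen that it is at least $1/4-o(1)$, a contradiction.
\end{proof}

Since $\NR^+(0)$ is closed, the distance from $e(\rho)$ to $\NR^+(0)$ has a positive limit as $\rho\to0$. Thus the limit of frequent actions and the limit of a vanishing observation do not commute.

\end{document}
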